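\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{A Finite Linear Test for Global Controllability of Polynomial Systems on Compact Oriented Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bracket generating control affine system on a compact connected manifold, with controls in a convex neighborhood of $0$, is controllable if its drift preserves a volume. We prove an algebraic converse. On a compact oriented algebraic manifold with vanishing first Betti number, a polynomial system is exactly controllable if and only if it is bracket generating and some combination of its vector fields, with polynomial coefficients subject to a positivity constraint, is divergence free. For any other Betti number the same holds with an explicit denominator, after adjoining finitely many algebraic coordinates that depend only on the manifold. For polyhedral control sets, the coefficients are found by a finite linear program.

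For compact control sets, and uniformly over compact families of bracket generating systems, we show that the test determines the worst-case control time up to a constant factor, and that the degree it needs is polynomial in the inverse of a controllability margin. We also obtain necessary and sufficient algebraic conditions for controllability of homogeneous bilinear systems in dimension at least three and of invariant systems on semisimple Lie groups with finite center, and an asymptotic test for polynomial systems on connected open subsets of $\R^d$.
\end{abstract}

\section{Introduction}

Let $g_0,\dots,g_m$ be vector fields on a connected manifold of dimension $d\geq1$. Let $U\subseteq\R^m$ be a convex set with $0$ in its interior, possibly all of $\R^m$. We study the system
\begin{equation}\label{eq:sys}
\dot\gamma(t)=g_0(\gamma(t))+\sum_{i=1}^m u_i(t)g_i(\gamma(t)),\qquad u(t)\in U,
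\end{equation}
with bounded measurable controls. It is \emph{controllable} if every point can be steered exactly to every other point in finite time. It is \emph{bracket generating} if $g_0,\dots,g_m$ and their iterated Lie brackets span every tangent space.

Elamvazhuthi \cite{E} proposed to test this nonlinear property with a linear operator. For systems without drift on a bounded domain, he proved that if the sub-Laplacian is invertible, then every ball can be reached from almost every point. He also suggested its spectral gap as a degree of controllability. This test excludes drift, and its conclusion is approximate. It is also infinite dimensional: Rayleigh--Ritz truncations bound the gap from above, so they do not by themselves show that it is positive. We look for a linear test that allows drift, is equivalent to exact controllability, and succeeds in finite dimension.

With drift, brackets do not decide controllability. Necessary and sufficient conditions are known for special classes, such as regular systems of codimension one or two \cite{JZC}. The basic sufficient condition is the following; see \cite{KS} for recent refinements.

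\begin{theorem}\label{thm:lobry}
\textbf{(\cite{Lo} Conservation implies controllability)} On a compact manifold, a smooth bracket generating system \eqref{eq:sys} is controllable if $g_0$ preserves a volume form.
\end{theorem}

We show that for polynomial systems this condition becomes necessary once algebraic feedback is allowed, and that the feedback is found by solving linear equations.

By an \emph{algebraic manifold} we mean a compact, connected, oriented, real analytic submanifold $M\subset\R^n$ without boundary that is the zero set of a polynomial in some closed box. Functions, vector fields and forms on $M$ are \emph{polynomial} if they are restrictions of polynomial ones on $\R^n$. Fix a polynomial volume form $\omega$ of total mass one; it exists by the Weierstrass theorem. Divergences and integrals refer to $\omega$. We use the following condition on $M$.
\begin{itemize}
\item[(H)] Every class in $H^{d-1}(M;\R)$ contains a polynomial form that is closed on $M$.
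\end{itemize}
It holds if the first Betti number $b_1(M)$ is zero, and for spheres, tori and compact connected groups of orthogonal matrices. It can be arranged for every $M$ by adjoining finitely many algebraic coordinates (Lemma~\ref{lem:H}).

Let $\mathcal B$ be the list of brackets $[g_{i_1},[g_{i_2},\dots,g_{i_k}]]$ with $1\le k\le r$, and put
\[
p=\sum_{Y\in\mathcal B^d}\omega(Y_1,\dots,Y_d)^2 .
\]
The system is \emph{bracket generating of order $r$} if the polynomial $p$ is positive on $M$. In that case we set
\[
w=1\quad\text{if } b_1(M)=0,\qquad w=p^{-r}\quad\text{otherwise}.
\]
Let $\Gamma\subset\R^{m+1}$ be the closure of the convex cone $\{(s,su):s\ge0,\ u\in U\}$. Its interior is $\{(s,su):s>0,\ u\in\inte U\}$ and contains $e_0=(1,0,\dots,0)$. Finally, for functions $\rho=(\rho_0,\dots,\rho_m)$ define the linear operator
\[
\D\rho=\dv\Big(\sum_{i=0}^m\rho_ig_i\Big).
\]

\begin{theorem}\label{thm:main}
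\textbf{(Main result: a Positivstellensatz for controllability)} Let $M$ be an algebraic manifold satisfying {\rm(H)}, and let $g_0,\dots,g_m$ be polynomial vector fields tangent to $M$. Then \eqref{eq:sys} is controllable on $M$ if and only if it is bracket generating of some order $r$ and there are polynomials $P=(P_0,\dots,P_m)$ such that
\begin{equation}\label{eq:cert}
\D(wP)=0\quad\text{and}\quad P\in\inte\Gamma\qquad\text{on }M.
\end{equation}
Any order $r$ for which the system is bracket generating may be used.
\end{theorem}

We call $P$ a \emph{certificate}. For $U=\R^m$ the second condition is just $P_0>0$. In general, \eqref{eq:cert} says that the rational feedback $u_i=P_i/P_0$ takes values in $\inte U$ and that the closed loop preserves the volume $wP_0\,\omega$. The corresponding statement for stability is false: a globally asymptotically stable polynomial vector field need not have a polynomial Lyapunov function \cite{AKP}.

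If $U$ is a polyhedron, for instance $\R^m$, then $\Gamma$ is generated by finitely many vectors $v_1,\dots,v_q$. Choose affine coordinates in which the box containing $M$ is $[0,1]^n$, and put $b_\alpha=\prod_j x_j^{\alpha_j}(1-x_j)^{N-\alpha_j}$ for $\alpha\in\{0,\dots,N\}^n$.

\begin{corollary}\label{cor:lp}
\textbf{(A finite linear program)} In the setting of Theorem~\ref{thm:main}, let $U$ be a polyhedron. A bracket generating system is controllable if and only if, for some $N$, the linear relation $\sum_{j,\alpha}c_{j\alpha}\D(wb_\alpha v_j)=0$ on $M$ has a solution with all $c_{j\alpha}\ge1$.
\end{corollary}

The test also measures how hard the system is to control. Let $T\in(0,\infty]$ be the supremum over $x,y\in M$ of the minimal time from $x$ to $y$. Consider the finite dimensional convex programs
\[
T_N=\inf\Big\{\int_M wP_0:\ \deg P\le N,\quad \D(wP)=0,\quad wP-e_0\in\Gamma\text{ on }M\Big\}.
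\]
The sequence $T_N$ is nonincreasing, and $T_N<\infty$ exactly when there is a certificate of degree at most $N$. Let ${\rm Reach}_1(E)$ be the set reachable from $E$ in time at most one. For $R>0$ define the \emph{margin}
\[
\delta_R=\min\Big\{\tfrac12,\ \inf_E\ \sup_{y\in{\rm Reach}_1(E)}\dist(y,E)\Big\},
\]
where $E$ ranges over the nonempty closed subsets of $M$ that miss some ball of radius $R$ centered on $M$. A small margin means that the system almost has a trap.

\begin{theorem}\label{thm:quant}
\textbf{(The value of the test as a degree of controllability)} Let $M$ be as in Theorem~\ref{thm:main} and let $U$ be compact. Let $\G$ be a compact family of polynomial systems on $M$ of bounded degree, all bracket generating of order $r$. There are $R,C>0$, depending only on $M,\omega,U,r,\G$, such that every controllable system in $\G$ satisfies
\begin{enumerate}
\item[(a)] $C^{-1}T\le\lim_{N\to\infty}T_N\le CT<\infty$;
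\item[(b)] $\delta_R\ge e^{-CT}$, and there is a certificate of degree at most $\delta_R^{-C}$.
\end{enumerate}
\end{theorem}

In particular, every certificate gives an upper bound for the control time. The test is one-sided: for an uncontrollable bracket generating system every program is infeasible, and we do not claim a decision procedure. The degree of a certificate cannot be bounded in terms of the degrees of the $g_i$ (Remark~\ref{rem:degree}).

We next turn to noncompact state spaces. Controllability of bilinear systems, and of invariant systems on semisimple groups, is a classical problem \cite{El}. There are algebraic sufficient conditions \cite{JK}, and there are reductions to other dynamical properties \cite{CS,CK,SM}. The following algebraic conditions are necessary and sufficient.

\begin{theorem}\label{thm:bil}
\textbf{(Bilinear systems)} Let $n\ge3$. The system $\dot x=(B_0+\sum_{i=1}^m u_iB_i)x$, $u\in U$, is controllable on $\R^n\setminus\{0\}$ if and only if it is bracket generating there and the following holds. There are homogeneous polynomials $P_0,\dots,P_m$ of a common degree $2N$, with $P(x)\in\inte\Gamma$ for $x\ne0$, such that $W(x)=\sum_{i=0}^mP_i(x)B_ix$ satisfies
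\begin{equation}\label{eq:bil}
|x|^2\dv W=(2N+n)\langle x,W\rangle,\qquad \int_{S^{n-1}}\langle x,W\rangle=0 .
\end{equation}
Here $\dv$ is the Euclidean divergence and the sphere has its usual measure.
\end{theorem}

\begin{corollary}\label{cor:lie}
\textbf{(Semisimple groups)} Let $G$ be a connected semisimple Lie group with finite center. Write its Iwasawa decomposition as $G=KS$, with $S$ solvable and with $K$ realized as a compact group of orthogonal matrices. A right-invariant system \eqref{eq:sys} is controllable on $G$ if and only if $g_0,\dots,g_m$ generate the Lie algebra of $G$ and the induced system on $K=G/S$ has a certificate.
\end{corollary}

For general polynomial systems on open sets we prove an asymptotic version, in which the certificate may leak slightly through a distant boundary.

\begin{theorem}\label{thm:open}
\textbf{(Open sets)} Let $\Omega\subseteq\R^d$ be open and connected, and let the $g_i$ be polynomial. Then \eqref{eq:sys} is controllable by trajectories in $\Omega$ if and only if it is bracket generating on $\Omega$ and the following holds. For every compact $K\subset\Omega$ and $\varepsilon>0$ there are a smoothly bounded compact neighborhood $K'\subset\Omega$ of $K$ and polynomials $P$ such that $W=\sum_{i=0}^mP_ig_i$ satisfies
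\[
\dv W=0,\qquad P\in\Gamma\text{ on }K',\qquad P-e_0\in\Gamma\text{ on }K,\qquad\int_{\partial K'}|W|<\varepsilon .
\]
\end{theorem}

\subsection{Perron--Frobenius view}

The equation $\D\rho=0$ is the stationary continuity equation for the density $\rho_0$ under the feedback $\rho_i/\rho_0$. Rantzer \cite{Ra} used these variables to make feedback design convex, and \cite{PPR} combined them with polynomial optimization to obtain sufficient conditions for stabilization. For a controllable analytic system on $M$ with $U=\R^m$, a \emph{smooth} solution with $\rho_0>0$ is available from known results, since the associated diffusion has a smooth positive stationary density \cite{AK}.

The point of Theorem~\ref{thm:main} is that the solution can be taken algebraic. Polynomial approximation alone does not give this, because it destroys the equality $\D\rho=0$. In optimal control the residual can be absorbed into source and sink terms \cite{KHJ}, but \eqref{eq:cert} has no such terms. We remove the residual exactly, using the brackets to invert $\D$ on divergences by a \emph{differential} operator. Inverting an underdetermined operator in this way is an idea of Gromov \cite[\S2.3.8]{Gr}, which Coron used in control theory \cite{Co}.

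\subsection{Koopman view}

The Koopman argument of \cite{E} uses the fact that, without drift, the indicator function of a reachable set is constant along trajectories. With drift it is only nondecreasing. Its derivatives along the $g_i$ then form a measure with values in the cone dual to $\Gamma$. A certificate is interior to $\Gamma$ and annihilates this measure, so the measure vanishes. This reproves Theorem~\ref{thm:lobry} in a form that extends to noncompact spaces. Applied to the minimal time function, it also gives the lower bound in Theorem~\ref{thm:quant}(a).

\section{Notation and Background}

The state space will be $M$, an open set $\Omega$ with Lebesgue measure, or the cylinder $S^{n-1}\times\R$. We write $B_R(y)$ for the set of its points at Euclidean distance less than $R$ from $y$, and $\|\cdot\|_k$ for the $C^k$ norm. The derivative along $g_i$ is $X_i$, the flow of a field $f$ is $e^{tf}$, and $\Psi_\#a$ is the pushforward of a density $a$ by a diffeomorphism $\Psi$. The ring of polynomial functions is $\Pol$.

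Positive constants $c,C$ may change from line to line and may depend on the number of derivatives considered. On $M$ they are uniform over the family $\G$. In qualitative statements, $\G$ consists of the given system.

We use two classical theorems; see also \cite{AS}. By Nagano's theorem \cite{Na}, the tangent spaces of an orbit of analytic vector fields are spanned by the fields and their brackets. Hence a controllable analytic system is bracket generating, and the order is bounded on compact sets. Krener's theorem \cite{Kr} says the following. If $f_0,\dots,f_m$ are bracket generating, then for each $x$ some map
\[
t\mapsto e^{t_df_{j_d}}\circ\dots\circ e^{t_1f_{j_1}}(x)
\]
has rank $d$ at points of $(0,\infty)^d$ arbitrarily close to $0$.

Fix affinely independent $u^0,\dots,u^m\in U$ and put $f_j=g_0+\sum_iu^j_ig_i$. These fields have the same linear span as $g_0,\dots,g_m$. Let $\ell=d(m+1)$, let $j_1,\dots,j_\ell$ be the list $0,\dots,m$ repeated $d$ times, and define
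\[
\Phi_t(x)=e^{t_\ell f_{j_\ell}}\circ\dots\circ e^{t_1f_{j_1}}(x),\qquad J(x,t)=\det\big(D_t\Phi\,(D_t\Phi)^*\big).
\]
The determinant is taken on the tangent space at $\Phi_t(x)$. For $t\in(0,1)^\ell$, the map $\Phi_t$ is the flow of an admissible control $u_t$ of duration at most $\ell$.

Suppose the system is bracket generating. Every word of length $d$ is a subword of our list. So for each $x$, Krener's theorem gives $t\in(0,1)^\ell$ with $J(x,t)\neq0$. Applying it to $t\mapsto\Phi_t^{-1}(y)$ instead, we find for each $y$ a point $z$ and $t\in(0,1)^\ell$ such that
\begin{equation}\label{eq:back}
\Phi_t(z)=y,\qquad J(z,t)\ne0 .
\end{equation}
In particular, the forward and backward reachable sets of every point have nonempty interior.

We also use two standard estimates. By Hodge theory and Schauder estimates, an exact form $\beta$ on $M$ has a smooth primitive $\zeta$ with $\|\zeta\|_k\le C\|\beta\|_k$ for $k\geq1$. By Jackson's theorem on simultaneous approximation \cite{BBL}, applied to an extension to $\R^n$, a smooth function or form $h$ on $M$ has polynomial approximants $h'$ of degree at most $N$ with
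\begin{equation}\label{eq:jackson}
\|h-h'\|_k\le CN^{-1}\|h\|_{k+1}.
\end{equation}

\begin{lemma}\label{lem:H}
Condition {\rm(H)} holds if $b_1(M)=0$, or if $M$ is an orbit of a compact connected linear group. For any algebraic manifold $M$ there are finitely many polynomials $Q_a>0$ on $M$ such that the graph of $(Q_a^{-1/2})_a$ is an algebraic manifold satisfying {\rm(H)}. Polynomial vector fields on $M$ remain polynomial on this graph.
\end{lemma}

\begin{proof}
The first case is Poincar\'e duality. In the second, every class contains an invariant form, and invariant forms make up a finite dimensional space. Averaging polynomial approximants over the group shows that the polynomial invariant forms are dense in this space. So they fill it.

For general $M$ we may assume $d\ge2$, since (H) is trivial for $d=1$. The space $H^{d-1}(M;\R)$ is spanned by the duals of finitely many embedded circles. Their normal bundles are trivial because $M$ is oriented. Collapsing the complement of a tubular neighborhood, and projecting to the fiber, gives for each circle a map $M\to S^{d-1}$ that pulls the generator back to the dual class. Approximate it by a polynomial map $F_a:M\to\R^d\setminus\{0\}$. The pullbacks by the $F_a$ of the closed form
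\[
|y|^{-d}\sum_j(-1)^{j-1}y_j\,dy_1\wedge\dots\wedge\widehat{dy_j}\wedge\dots\wedge dy_d
\]
then span $H^{d-1}(M;\R)$. They are polynomial in $x$ and the new coordinates $s_a=Q_a^{-1/2}$, where $Q_a=|F_a|^2$. The graph is cut out, in a box with $s_a\geq0$, by the equation of $M$ and the equations $s_a^2Q_a=1$. Finally, $X_is_a=-\frac12s_a^3X_iQ_a$ is polynomial.
\end{proof}

\section{Proof of the main result}

\subsection{Perron--Frobenius approach}

Here we construct certificates for controllable systems, on $M$ or on $\Omega$. We say that $\rho$ \emph{carries $a$ to $b$} if it is smooth, compactly supported and $\Gamma$-valued, and $\D\rho=a-b$. This relation is preserved by sums and by positive multiples.

Let $u$ be a control on $[0,\tau]$ with flow $\Psi_s$. Let $a\geq0$ be smooth, with compact support on which the flow is defined. Integrating the continuity equation in time shows that
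\begin{equation}\label{eq:flux}
\rho[a,u]=\int_0^\tau(1,u(s))\,(\Psi_s)_\#a\,ds
\end{equation}
carries $a$ to $(\Psi_\tau)_\#a$. Its first component has integral $\tau\int a$.

More generally, let $A(x,t)\ge0$ be smooth and compactly supported, with $t\in(0,1)^\ell$ on its support. Then
\begin{equation}\label{eq:avg}
\rho[A]=\int\rho[A(\cdot,t),u_t]\,dt
\end{equation}
carries $\int A\,dt$ to the pushforward of $A$ by $(x,t)\mapsto\Phi_t(x)$. It satisfies $\int\rho_0\le\ell\iint A$, $|\rho|\le C\rho_0$ and $\|\rho\|_k\le C\|A\|_k$.

\begin{lemma}\label{lem:local}
Suppose the system is bracket generating. For every $y$ there are $z$ and $R>0$ with the following properties.
\begin{enumerate}
\item[(i)] Every point of $B_R(y)$ is reachable from every point of $B_R(z)$ in time at most $\ell$.
\item[(ii)] Let $a,b$ be smooth probability densities that vanish outside $B_R(z)$ and $B_R(y)$, respectively. Then some $\rho$ carries $a$ to $b$, with $\int\rho_0\le\ell$, $|\rho|\le C\rho_0$ and $\|\rho\|_k\le C\|a\|_k\|b\|_k$.
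\end{enumerate}
On $M$, the constants $R$ and $C$ can be chosen independently of $y$ and of the system in $\G$, and so that from every point some ball of radius $R$ is reachable in time at most $\ell$.
\end{lemma}

\begin{proof}
Take $z$ and $t^0$ as in \eqref{eq:back}. Split the coordinates as $t=(t',t'')$, with $t'\in\R^d$, so that $\Theta(x,t)=(x,\Phi_t(x),t'')$ is a local diffeomorphism at $(z,t^0)$. It has a smooth inverse on some product $B_{3R}(z)\times B_{3R}(y)\times V$, taking values in the region $t\in(0,1)^\ell$. This proves (i).

Fix a smooth probability density $\chi$ compactly supported in $V$. Let $A$ be the pushforward of the density $a\otimes b\otimes\chi$ by this inverse. Then $\rho[A]$ satisfies (ii).

The inverse function theorem is uniform under small changes of the system. So the same $z,R,C$, or any smaller $R$, serve for nearby systems and nearby points $y$. Compactness of $\G\times M$ gives uniform constants. The last assertion follows in the same way, starting from a point $(x,t)$ with $J(x,t)\ne0$.
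\end{proof}

\begin{lemma}\label{lem:global}
Suppose the system is controllable and bracket generating.
\begin{enumerate}
\item[(i)] For any smooth compactly supported probability densities $a,b$, some $\rho$ carries $a$ to $b$. On $M$ we have $T<\infty$, and we can arrange that $\int\rho_0\le T+1+\ell$ and that $\int|\rho|$ is bounded independently of $a$ and $b$.
\item[(ii)] For every compact $K$ there is a smooth, compactly supported, $\Gamma$-valued $\rho^K$ such that $\D\rho^K=0$, and $\rho^K-e_0\in\Gamma$ on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By a partition of unity we may assume that $b$ vanishes outside one of the balls $B_R(y)$ of Lemma~\ref{lem:local}. Each point is steered to the corresponding $z$ by some control, and this control steers a neighborhood of the point into $B_R(z)$. Split $a$ by a partition of unity subordinate to finitely many such neighborhoods. Move each piece by \eqref{eq:flux}, and then apply Lemma~\ref{lem:local}(ii).

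On $M$, finite covers of the whole manifold can be chosen in advance. Only finitely many controls then occur before the last step. This gives $T<\infty$ and the bound on $\int|\rho|$. Choosing these controls of duration at most $T+1$ gives the bound on $\int\rho_0$.

(ii) Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $K$, and put $h=\dv(\chi g_0)$. Choose $b$ positive on the support of $\chi$, and $\lambda>0$ so large that $a=b-h/\lambda\ge0$. Since $\int h=0$, this $a$ is a probability density. If $\rho$ carries $a$ to $b$, then
\begin{equation}\label{eq:smooth}
\rho^K=\chi e_0+\lambda\rho
\end{equation}
satisfies $\D\rho^K=h-h=0$. For $K=M$ we take $\chi=b=1$ and $\lambda=1+\sup|\dv g_0|$.
\end{proof}

The next two lemmas turn smooth solutions into algebraic ones.

\begin{lemma}\label{lem:inverse}
On the set where $p>0$ there is a linear differential operator $\mathcal Q$ of order at most $r-1$, from $(d-1)$-forms to $\R^{m+1}$-valued functions, such that
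\[
(\D\mathcal Q\beta)\,\omega=d\beta .
\]
If $\beta$ is $p^k$ times a polynomial form with coefficients of degree at most $N$, then $\mathcal Q\beta$ is $p^{k-r}$ times a polynomial of degree at most $N+C$. On $M$ we have $\|\mathcal Q\beta\|_0\le C\|\beta\|_{r-1}$.
\end{lemma}

\begin{proof}
For any tangent vectors $Y=(Y_1,\dots,Y_d)$, Cramer's rule gives
\[
\omega(Y)\,\beta=\sum_{j=1}^d(-1)^{j-1}\beta(Y_1,\dots,\widehat{Y_j},\dots,Y_d)\,\iota_{Y_j}\omega .
\]
Multiply by $\omega(Y)/p$ and sum over $Y\in\mathcal B^d$. We obtain $\beta=\sum_{Z\in\mathcal B}a_Z\,\iota_Z\omega$, where the $a_Z$ depend linearly and pointwise on $\beta$. Hence
\begin{equation}\label{eq:dbeta}
d\beta=\sum_{Z\in\mathcal B}\dv(a_ZZ)\,\omega .
\end{equation}
The Lie derivative satisfies $\mathcal L_Z(a\omega)=\dv(aZ)\omega$ and $\mathcal L_{[g_i,Z]}=[\mathcal L_{g_i},\mathcal L_Z]$. Therefore
\[
\dv\big(a[g_i,Z]\big)=\dv\big(\dv(aZ)\,g_i\big)-\dv\big(\dv(ag_i)\,Z\big).
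\]
This identity shortens a bracket by one letter at the cost of one derivative. After at most $r-1$ applications to each term, the right side of \eqref{eq:dbeta} has the form $(\D\sigma)\omega$. Define $\mathcal Q\beta=\sigma$. The norm bound follows because $p\ge c$ on $M$, uniformly over $\G$.

If $\beta$ is $p^k$ times a polynomial form, then $a_Z\in p^{k-1}\Pol$. For a polynomial tangent field $Z$,
\[
p\,\dv Z=\sum_{Y\in\mathcal B^d}\omega(Y)\,(d\,\iota_Z\omega)(Y)\in\Pol .
\]
So $a\mapsto\dv(aZ)=Za+a\dv Z$ maps $p^j\Pol$ into $p^{j-1}\Pol$ for every integer $j$. It raises the degree of the polynomial factor by a bounded amount. This proves the remaining assertion.
\end{proof}

\begin{lemma}\label{lem:approx}
Suppose that $M$ satisfies {\rm(H)} and that the system is bracket generating of order $r$. Let $\rho$ be smooth with $\D\rho=0$. For every $N\geq1$ there are polynomials $P$ of degree at most $N+C$ such that
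\[
\D(wP)=0,\qquad\|wP-\rho\|_0\le CN^{-1}\|\rho\|_{r+1}.
\]
\end{lemma}

\begin{proof}
The form $\beta=\sum_i\rho_i\,\iota_{g_i}\omega$ is closed. By (H), fix closed polynomial forms whose classes are a basis of $H^{d-1}(M;\R)$. Then $\beta=\beta_0+d\zeta$, where $\beta_0$ is in their span and $\|\zeta\|_{r+1}\le C\|\rho\|_{r+1}$. (If $d=1$, the term $d\zeta$ is absent.)

Let $\rho',\zeta'$ be approximants of $\rho,\zeta$ as in \eqref{eq:jackson}, with $k=r$. The residual
\[
e=\sum_i\rho_i'\,\iota_{g_i}\omega-\beta_0-d\zeta'=\sum_i(\rho_i'-\rho_i)\,\iota_{g_i}\omega-d(\zeta'-\zeta)
\]
is a polynomial form, and $\|e\|_{r-1}\le CN^{-1}\|\rho\|_{r+1}$. Also $de=(\D\rho')\omega$. By Lemma~\ref{lem:inverse}, the function $\rho'-\mathcal Qe$ is annihilated by $\D$ and lies within $CN^{-1}\|\rho\|_{r+1}$ of $\rho$. It has the form $p^{-r}P$ with $\deg P\le N+C$.

If $b_1(M)=0$, then $\beta_0=0$. In this case let $\rho'$ and $\zeta'$ be $p^{r+1}$ times approximants of $p^{-r-1}\rho$ and $p^{-r-1}\zeta$. The estimates are unchanged. Now $e$ is $p^r$ times a polynomial form, so $\rho'-\mathcal Qe$ is itself polynomial.
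\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
A controllable polynomial system is bracket generating by Nagano's theorem. The solution $\rho^M$ of Lemma~\ref{lem:global} takes values in $e_0+\Gamma$. This set is at positive distance from the complement of $\inte\Gamma$. For large $N$, Lemma~\ref{lem:approx} therefore gives a certificate.
\end{proof}

\subsection{Koopman approach}

In this subsection the state space is any connected manifold with a smooth volume form.

\begin{lemma}\label{lem:koop}
Let $\varphi$ be a bounded Borel function and let $\kappa\ge0$. Suppose that $\varphi(\gamma(t))+\kappa t$ is nondecreasing along every trajectory. Then the distributions
\[
\mu=(\mu_0,\dots,\mu_m)=(X_0\varphi+\kappa,\ X_1\varphi,\dots,X_m\varphi)
\]
are Radon measures with $|\mu_i|\le C\mu_0$. We have $\int\rho\cdot d\mu\ge0$ for every bounded, compactly supported, $\Gamma$-valued Borel function $\rho$. For every smooth compactly supported $\rho$,
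\begin{equation}\label{eq:pair}
\int\rho\cdot d\mu=\kappa\int\rho_0-\int\varphi\,\D\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in U$ and $f=g_0+\sum u_ig_i$. The nonnegative functions $(\varphi\circ e^{tf}-\varphi)/t+\kappa$ converge locally, as distributions, to $\mu_0+\sum u_i\mu_i$ when $t\downarrow0$. So this distribution is a nonnegative measure. Since $0\in\inte U$, the $\mu_i$ are measures and $|\mu_i|\le C\mu_0$. Letting $u$ range over a countable dense subset of $U$, we see that the density of $\mu$ with respect to $\mu_0$ lies almost everywhere in the dual cone of $\Gamma$. Finally, \eqref{eq:pair} is the definition of the distributional derivative.
\end{proof}

Fix a point $x$, and let $\varphi^x$ be the indicator function of the interior of its reachable set. The flow of a control is a local diffeomorphism, so no trajectory leaves this interior. Thus Lemma~\ref{lem:koop} applies with $\kappa=0$. Call the resulting measure $\mu^x$.

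\begin{lemma}\label{lem:zero}
If the system is bracket generating and $\mu^x_0=0$ for all $x$, then it is controllable.
\end{lemma}

\begin{proof}
We have $X_i\varphi^x=0$ for all $i$. Hence all brackets annihilate $\varphi^x$, and $\varphi^x$ is constant almost everywhere. By Krener's theorem the constant is $1$. So the reachable set of $x$ has full measure. It meets the backward reachable set of any point $y$, since that set has nonempty interior.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
After multiplying the certificate by a large constant, $\rho=wP$ satisfies $\rho-e_0\in\Gamma$ on $M$. By Lemma~\ref{lem:koop},
\[
0\le\mu^x_0(M)\le\int\rho\cdot d\mu^x=0 .
\]
Lemma~\ref{lem:zero} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The interior of $\Gamma$ consists of the sums $\sum\sigma_jv_j$ with all $\sigma_j>0$. So a solution of the linear program gives the certificate $\sum c_{j\alpha}b_\alpha v_j$.

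Conversely, let $P$ be a certificate, and fix a linear right inverse of the map $\sigma\mapsto\sum\sigma_jv_j$. Using this inverse locally, and then a partition of unity, we write $P=\sum\sigma_jv_j$ with $\sigma_j$ continuous and positive on $M$. Approximate the $\sigma_j$ by polynomials and correct the small polynomial error by the right inverse. We may thus take the $\sigma_j$ polynomial.

Let $M=\{F=0\}\cap[0,1]^n$. For large $L$, each $\sigma_j+LF^2$ is positive on the cube. By Bernstein's theorem, a polynomial that is positive on the cube has positive coefficients in the basis $b_\alpha$ for all large $N$. A common rescaling makes these coefficients at least $1$.
\end{proof}

\section{Proof of the quantitative result}

In this section $U$ is compact, the system belongs to $\G$ and is controllable, and $R$ is the uniform radius from Lemma~\ref{lem:local}. Speeds are uniformly bounded, so $T\ge c$.

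\begin{proof}[Proof of Theorem~\ref{thm:quant}(a)]
By Lemma~\ref{lem:global} and \eqref{eq:smooth}, we have $\int\rho^M_0\le1+\lambda(T+1+\ell)\le CT<\infty$. Every function uniformly close to $2\rho^M$ takes values in $e_0+\Gamma$. So Lemma~\ref{lem:approx} gives $\lim T_N\le CT$.

For the other inequality, let $\rho=wP$ be admissible for $T_N$, and put $I=\int\rho_0\ge1$. Fix $x,y\in M$, and let $\tau$ be the minimal time function from $x$. It is bounded, and it is lower semicontinuous because $U$ is compact and convex. Lemma~\ref{lem:koop} applies to $\varphi=-\tau$ with $\kappa=1$, and gives $\mu_0(M)\le\int\rho\cdot d\mu=I$. Hence each measure $X_i\tau$ has total variation at most $CI$.

Choose smooth probability densities $a,b$ with $\|a\|_r,\|b\|_r\le C$ as follows. The density $a$ is supported in a ball of radius $R$ on which $\tau\le\ell$. The density $b$ is supported in the ball $B_R(z)$ that Lemma~\ref{lem:local} attaches to $y$. Write $(b-a)\omega=d\beta$ with $\|\beta\|_r\le C$. Then $b-a=\D\mathcal Q\beta$, so
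\[
\int\tau\,(b-a)=-\sum_i\int(\mathcal Q\beta)_i\,d(X_i\tau)\le CI .
\]
Some point of $B_R(z)$ therefore has $\tau\le\ell+CI$. It follows that $\tau(y)\le2\ell+CI$, and hence $T\le CT_N$.
\end{proof}

For part (b) we need a bound on the derivatives of $\rho^M$. Following the flow for a long time would make them grow exponentially. We prevent this by smoothing the density after each step, using short admissible controls. The proof of the next lemma is a finite dimensional form of Malliavin's integration by parts \cite{Ma}.

\begin{lemma}\label{lem:smoothing}
Fix $k$. For $0<\eta\le c$ and every smooth $a\ge0$ on $M$, some $\rho$ carries $a$ to a smooth density $S_\eta a\ge0$ supported within distance $C\eta$ of the support of $a$, and
\[
\|S_\eta a\|_k\le C\eta^{-C}\int a,\qquad\|\rho\|_k\le C\eta^{-C}\|a\|_k .
\]
\end{lemma}

\begin{proof}
Let $s=k+d+1$, and fix a nonzero function $\chi\ge0$ in $C_c^\infty((0,1)^\ell)$. Put
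\[
Z(x)=\int\chi(t/\eta)J(x,t)^{2s}\,dt,\qquad\theta(x,t)=\frac{\chi(t/\eta)J(x,t)^{2s}}{Z(x)} .
\]
We first bound $Z$ from below. The function $J(x,\cdot)$ is analytic and not identically zero. By compactness of $\G\times M$, there is an integer $\sigma$ such that $\max_{|\alpha|\le\sigma}|\partial_t^\alpha J(x,0)|\ge c$ for all $x$ and all systems in $\G$. So the Taylor polynomial of degree $\sigma$ of $t\mapsto J(x,\eta t)$ has a coefficient of size at least $c\eta^\sigma$. By equivalence of norms on polynomials of degree at most $\sigma$, its norm in $L^{2s}(\chi\,dt)$ is at least $c\eta^\sigma$. The remainder is $O(\eta^{\sigma+1})$. For small $\eta$ we obtain $Z\ge c\eta^{\ell+2s\sigma}$, and hence $\|\theta\|_k\le C\eta^{-C}$.

Take $\rho=\rho[a\theta]$ as in \eqref{eq:avg}. It carries $a$ to $S_\eta a=\int a(x)\nu_x\,\omega(x)$, where $\nu_x$ is the image of $\theta(x,t)\,dt$ under $t\mapsto\Phi_t(x)$. The support property and the bound on $\rho$ follow. It remains to show that $\nu_x$ has a density of $C^k$ norm at most $C\eta^{-C}$.

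For a smooth vector field $V$ on $M$, put
\[
\widetilde V=(D_t\Phi)^*\operatorname{adj}\big(D_t\Phi(D_t\Phi)^*\big)V(\Phi),
\]
where $\operatorname{adj}$ is the adjugate. This field is smooth in $(x,t)$ and satisfies $D_t\Phi\,\widetilde V=J\,V(\Phi)$. For smooth $\psi$ on $M$, smooth compactly supported $h(t)$, and $i\ge2$, we get
\[
\int(V\psi)(\Phi)\,J^ih\,dt=-\int\psi(\Phi)\,J^{i-2}\Big((i-1)h\,\widetilde V\cdot\nabla_tJ+J\dv_t(h\widetilde V)\Big)dt .
\]
Start with $i=2s$ and $h=\chi(t/\eta)/Z(x)$, and iterate. For fixed fields $V_1,\dots,V_j$ with $j\le s$, this yields
\[
\Big|\int V_1\cdots V_j\psi\,d\nu_x\Big|\le C\eta^{-C}\|\psi\|_0 .
\]
Thus, in a fixed finite atlas, the derivatives of $\nu_x$ of order at most $s$ are measures of mass at most $C\eta^{-C}$. Mollification and the Sobolev embedding $W^{s,1}\subset C^{s-d}=C^{k+1}$ give the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}(b)]
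Write $\delta=\delta_R$. Let $\Lambda\ge2$ be a common Lipschitz constant for the flows of all controls of duration at most one.

\emph{The margin.} Let $E$ be a nonempty closed set that misses a ball of radius $R$, and let $\delta_E$ be the supremum of $\dist(\cdot,E)$ on ${\rm Reach}_1(E)$. Join a point of $E$ to the center of the ball, and cut the trajectory into at most $T+2$ pieces of duration at most one. The distances $d_j$ from the cut points to $E$ satisfy $d_0=0$ and $d_{j+1}\le\Lambda d_j+\delta_E$. So $R\le\Lambda^{T+2}\delta_E$, which gives $\delta\ge e^{-CT}$.

\emph{Reduction.} Let $k=r+1$, and let $a=1-\lambda^{-1}\dv g_0$ be the density used in \eqref{eq:smooth}. It suffices to carry $a$ to $1$ by some $\rho$ with $\|\rho\|_k\le\delta^{-C}$. Indeed, we then have $\|\rho^M\|_k\le\delta^{-C}$, and Lemma~\ref{lem:approx} gives a certificate of degree at most $\delta^{-C}$. By a fixed partition of unity, we may replace the target $1$ by a probability density $b$ supported in one ball $B_R(y)$, with $\|b\|_k\le C$. Let $z$ be the point attached to $y$ by Lemma~\ref{lem:local}.

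\emph{An exhaustion of $M$.} Let $\eta=c\delta$ with $c$ small. We define open sets $O_0\subset O_1\subset\cdots$, starting from $O_0=B_R(z)$. Suppose $O_j\ne M$. By the definition of $\delta$, there are $x_j\in M\setminus O_j$ and a control of duration at most one whose flow $\Psi_j$ satisfies
\begin{equation}\label{eq:escape}
\dist\big(\Psi_j(x_j),M\setminus O_j\big)>\delta/2 .
\end{equation}
Put $O_{j+1}=O_j\cup B_\eta(x_j)$. The points $x_j$ are $\eta$-separated, so $O_q=M$ for some $q\le C\eta^{-d}$. Choose smooth cutoffs $0\le\chi_j\le1$, equal to $1$ on $B_\eta(x_j)$ and supported in $B_{2\eta}(x_j)$, with $\|\chi_j\|_i\le C\eta^{-i}$ for $i\le k$.

\emph{Sweeping the mass into $O_0$.} Put $a_q=a$, and for $j=q-1,\dots,0$ define
\[
s_j=S_\eta\big((\Psi_j)_\#(\chi_ja_{j+1})\big),\qquad a_j=(1-\chi_j)a_{j+1}+s_j .
\]
Each $a_j$ is a smooth probability density. The support of $s_j$ lies within distance $(2\Lambda+C)\eta\le\delta/2$ of $\Psi_j(x_j)$, and hence in $O_j$ by \eqref{eq:escape}. By descending induction, $a_j$ vanishes outside $O_j$.

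Since $\int\chi_ja_{j+1}\le1$, Lemma~\ref{lem:smoothing} gives $\|s_j\|_k\le C\eta^{-C}$, whatever the derivatives of $a_{j+1}$ may be. Unrolling the recursion, we have
\[
a_j=a\prod_{j\le l<q}(1-\chi_l)+\sum_{i=j}^{q-1}s_i\prod_{j\le l<i}(1-\chi_l).
\]
The factors $1-\chi_l$ take values in $[0,1]$. By Leibniz's rule, each product of them has $C^k$ norm at most $C((q+1)/\eta)^k$. Therefore $\|a_j\|_k\le\delta^{-C}$, with $C$ independent of $j$.

Formula \eqref{eq:flux} and Lemma~\ref{lem:smoothing} carry $a_{j+1}$ to $a_j$ by a function of $C^k$ norm at most $\delta^{-C}$. Lemma~\ref{lem:local} carries $a_0$ to $b$ with a bound of the same form. The sum of these $q+1$ functions is the required $\rho$.
\end{proof}

\section{Proofs for noncompact state spaces}

\begin{proof}[Proof of Theorem~\ref{thm:bil}]
Write $x=e^s\theta$ with $(\theta,s)\in S^{n-1}\times\R$. The field $B_ix$ becomes $g_i+c_i\partial_s$, where $c_i=\langle\theta,B_i\theta\rangle$ and $g_i=B_i\theta-c_i\theta$. Let $\D$ be the operator of the projected system $g_0,\dots,g_m$ on the sphere, and put $F(\rho)=\int_{S^{n-1}}\sum_i\rho_ic_i$. If $P$ is homogeneous of degree $2N$, Euler's identity gives, on the sphere,
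\[
\D P=\dv W-(2N+1)\langle\theta,W\rangle-(n-1)\langle\theta,W\rangle .
\]
So \eqref{eq:bil} is equivalent to $\D P=0$ and $F(P)=0$.

\emph{Necessity.} The system is bracket generating by Nagano's theorem, and its projection to the sphere is controllable. Given $L\in\R$, take a control $u$ whose linear flow $\Psi$ sends some unit vector $\theta_0$ to $e^L\theta_0$. Let $a$ be a smooth probability density on the sphere, concentrated near $\theta_0$. Since $\dot s=c_0+\sum_{i\geq1} u_ic_i$, we have
\[
F(\rho[a,u])=\int a(\theta)\log|\Psi\theta|\in(L-1,L+1).
\]
Use Lemma~\ref{lem:global}(i) to carry the final density back to $a$. Adding this function and $\rho^{S^{n-1}}$ to $\rho[a,u]$ changes $F$ by an amount bounded independently of $L$. We obtain smooth solutions of $\D\rho=0$, with values in $e_0+\Gamma$, on which $F$ has either sign.

Since $n\ge3$, we have $b_1(S^{n-1})=0$. Lemma~\ref{lem:approx} therefore gives certificates, with $w=1$, on which $F$ has either sign. A positive combination $P$ of them has $F(P)=0$. All these conditions are invariant under $\theta\mapsto-\theta$, so we may replace $P$ by its even part. Multiplying its monomials by powers of $|x|^2$ makes it homogeneous.

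\emph{Sufficiency.} Rescale $P$ so that $P-e_0\in\Gamma$ on the sphere. We work on the cylinder with volume $d\theta\,ds$, and take $\varphi=\varphi^x$ and $\mu=\mu^x$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_j(s)=\psi(j+s)\psi(j-s)$. Applying Lemma~\ref{lem:koop} to $\chi_j(s)P(\theta)$ gives
\begin{equation}\label{eq:cyl}
\int\chi_j\,d\mu_0\le-\iint\varphi(\theta,s)\,\chi_j'(s)\,\langle\theta,W(\theta)\rangle\,d\theta\,ds .
\end{equation}
The right side is bounded in $j$, so $\mu$ is a finite measure. The vector fields are invariant under translations in $s$. Hence every weak-$*$ limit point of the translates $\varphi(\theta,s\pm j)$ is annihilated by all the fields, and is constant by bracket generation. Since $\langle\theta,W\rangle$ has mean zero, the right side of \eqref{eq:cyl} tends to $0$. Thus $\mu_0=0$, and Lemma~\ref{lem:zero} applies.
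\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lie}]
The group $K$ is an algebraic manifold, and it satisfies (H) by Lemma~\ref{lem:H}. An element $B$ of the Lie algebra $\mathfrak k\oplus\mathfrak s$ induces on $K$ the field $k\mapsto k\,{\rm pr}_{\mathfrak k}({\rm Ad}(k^{-1})B)$. This field is polynomial, because matrix coefficients of finite dimensional representations of $K$ are polynomial. Necessity now follows from Nagano's theorem and Theorem~\ref{thm:main}.

Conversely, the reachable set of the identity is a subsemigroup of $G$. It has nonempty interior by Krener's theorem. By Theorem~\ref{thm:main} it acts transitively on $G/S$, and hence on the maximal flag manifold of $G$. A theorem of San Martin \cite{SM} states that, in a connected semisimple group with finite center, a subsemigroup with these two properties is the whole group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
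\emph{Necessity.} The system is bracket generating by Nagano's theorem. Take $\rho^K$ from Lemma~\ref{lem:global}, and let $K'\subset\Omega$ be a smoothly bounded compact neighborhood of its support. For small $t>0$ put $\rho=\rho^K+t\rho^{K'}$. Then $\D\rho=0$ and
\[
\rho\in te_0+\Gamma\ \text{ on }K',\qquad\rho-e_0\in te_0+\Gamma\ \text{ on }K,\qquad\rho=O(t)\ \text{ on }\partial K'.
\]
It therefore suffices to approximate $\rho$ uniformly on $K'$ by polynomial solutions of $\D P=0$.

Choose $r$ so that $p>0$ near $K'$. The form $\sum\rho_i\iota_{g_i}\omega$ extends by zero to a closed form on $\R^d$. It is exact, or zero if $d=1$. We can thus repeat the case $\beta_0=0$ of the proof of Lemma~\ref{lem:approx}, approximating in $C^r$ on $K'$. This gives polynomials $P$ uniformly close to $\rho$ on $K'$ with $\D P=0$ on the interior of $K'$, and hence everywhere.

\emph{Sufficiency.} Fix $x$ and $K$, and take $K'$ and $P$ for a given $\varepsilon$. Let $\psi$ be as in the proof of Theorem~\ref{thm:bil}. Put $\chi_j=\psi(j\dist(\cdot,\R^d\setminus K')-1)$. For large $j$ this function is smooth and equals $1$ on $K$. By Lemma~\ref{lem:koop},
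\[
\mu^x_0(K)\le\int\chi_jP\cdot d\mu^x=-\int\varphi^x\,W\cdot\nabla\chi_j\le\int|W||\nabla\chi_j| .
\]
The last integral tends to $\int_{\partial K'}|W|<\varepsilon$. Since $K$ and $\varepsilon$ are arbitrary, $\mu_0^x=0$. Lemma~\ref{lem:zero} completes the proof.
\end{proof}

\begin{remark}
\textbf{(A denominator can be necessary)} On the unit circle, with $\omega=d\theta/2\pi$, take $g_0=g_1=(2+\cos\theta)\partial_\theta$ and $U=[-\frac12,\frac12]$. The system is controllable. A certificate with $w=1$ would make $(P_0+P_1)(2+\cos\theta)$ a positive constant, which is impossible for trigonometric polynomials.
\end{remark}

\begin{remark}\label{rem:degree}
\textbf{(The degree is unbounded on a compact family)} On $S^2$, with its usual volume, let $f=x\partial_y-y\partial_x$. Let $f_\varepsilon$ be the tangential part of $\partial_x+(\varepsilon-y^2)\partial_z$, where $0\le\varepsilon\le\frac12$. Allow all velocities in the convex hull of $f,-f,f_\varepsilon$. This is a system \eqref{eq:sys} in which $U$ is a triangle. Along $f_\varepsilon$,
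\[
\dot z=(\varepsilon-y^2)(1-z^2)-xz .
\]
This vanishes identically on no parallel, and $f_\varepsilon\ne0$ at the poles. So the sphere is a single orbit, and the whole family is bracket generating. For $\varepsilon>0$, the function $\dot z$ takes both signs on every parallel, so the system is controllable.

A certificate of degree $N$ gives a divergence free field $\sigma' f+\sigma f_\varepsilon$, with $\sigma>0$ of degree at most $N$. Its flux across the equator vanishes:
\[
\int_0^{2\pi}\sigma\,(\varepsilon-\sin^2\theta)\,d\theta=0 .
\]
Hence at least half of $\int\sigma\,d\theta$ comes from the set where $\sin^2\theta\le2\varepsilon$, which has length at most $2\pi\sqrt{2\varepsilon}$. On the other hand, bounding each Fourier coefficient gives $\sigma\le\frac{2N+1}{2\pi}\int\sigma\,d\theta$ on the equator. Therefore $2N+1\ge(8\varepsilon)^{-1/2}$.
\end{remark}

\end{document}
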